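# Functional Sequential Treatment Allocation under Distribution Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-armed bandit problem with covariates in which treatments are ranked by a functional of the conditional outcome distribution that is Lipschitz in the Kolmogorov distance. At each threshold, the conditional distribution function is assumed to lie in a given class of regression functions. For Hölder balls, Kock, Preinerstorfer and Veliyev showed that such targets are essentially no harder than the mean. We determine what happens for other classes when outcomes have bounded densities. Finite-dimensional classes retain regret $\sqrt n$, up to logarithms. For classes with $L^p$ entropy of order $\varepsilon^{-\rho}$, $p<\infty$, the worst-case minimax regret is of exact order $n^{1-1/(2+\rho+\rho/p)}$. The term $\rho/p$ is absent for the mean and unavoidable for quantiles. If smoothness $\gamma\le1$ in $d$ covariates is measured in $L^p$, the exponent is $1-\gamma/(\gamma+d+\max\{\gamma,d/p\})$, and binning is polynomially suboptimal for every finite $p$. We also show that the regret bound for the mean extends to a functional, for all classes, if and only if the functional is Lipschitz in a Cramér–von Mises distance.

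**Keywords:** Sequential Treatment Allocation, Distribution Regression, Quantiles, Metric Entropy, Minimax Expected Regret.

## 1 Introduction

In a multi-armed bandit problem with covariates, a decision maker treats subjects one after another and tries to give each the treatment that best suits her characteristics. When treatments are compared through conditional means, the problem is well understood, both under Hölder smoothness (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013) and for general classes of regression functions (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Kock, Preinerstorfer and Veliyev (2020), henceforth KPV, replace the mean by a functional that is Lipschitz in the Kolmogorov distance, such as a quantile or a poverty measure. They assume that for every threshold $y$ the *section* $x\mapsto F(y,x)$ of the conditional cumulative distribution function (cdf) lies in a Hölder ball. Up to logarithms, they recover the regret rate of the mean.

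A threshold-by-threshold model of this kind is a distribution regression (Foresi and Peracchi, 1995; Chernozhukov, Fernández-Val and Melly, 2013), and any class $\mathcal H$ can take the place of the Hölder ball. Is a functional target then still as easy as the mean? There is reason for doubt. The model restricts one section at a time, whereas the threshold that determines a conditional median moves with $x$.

The work we know of avoids this difficulty in one of three ways. First, one can model the target itself, as Farsang, Mineiro and Zhang (2022) do for expectiles. Second, one can require the functional to be Lipschitz in an $L^2$ distance between cdfs, as in Hu, Ai, Bates and Simchi-Levi (2025). This excludes quantiles. Converting an $L^2$ error into a quantile error by interpolation raises it to the power $2/3$, cf. Chai, Fan and Gu (2026), and yields regret $n^{2/3}$ even for finite-dimensional $\mathcal H$. Third, one can assume control of the whole conditional distribution, through the complexity of a class of conditional densities (Bilodeau, Foster and Roy, 2021; Dey, Bhore and Ghosh, 2026) or through an estimation error that is uniform in $x$ (Fang, Chen and Liu, 2026). A class of conditional densities can, however, be infinite-dimensional when its sections are finite-dimensional.

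This article determines the price of a functional target in terms of $\mathcal H$ alone.

Section 2 describes the framework and shows that, without a bound on the outcome densities, regret can be linear even for finite-dimensional $\mathcal H$. It then characterizes the functionals that obey the regret bound of the mean for every $\mathcal H$. Section 3 introduces a multiscale elimination policy, which covers all Lipschitz functionals. If $H_p$ denotes the $L^p$ entropy of $\mathcal H$, its regret is at most
$$n\varepsilon^{p/(p+1)}+\sqrt{nH_p(\varepsilon)},$$
up to logarithms. The bound for the mean is $n\varepsilon+\sqrt{nH_p(\varepsilon)}$, so only the approximation term changes. Under polynomial entropy and $p<\infty$ we remove the logarithms, allow for a margin condition, and prove a matching lower bound for quantiles and relative poverty rates.

Finally, we return to the smoothness condition of KPV and measure it in $L^p$. Here all functionals attain the exponent of the mean exactly when $\gamma p\ge d$, the threshold in the Sobolev embedding theorem. For example, take two covariates and sections of bounded variation. Up to logarithms, the minimax regret is then $n^{3/4}$ for the mean and $n^{4/5}$ for the median. For the median, the F-UCB policy of KPV incurs at least $n^{5/6}$ on every cubic partition. All proofs are in the appendices.

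## 2 The framework and two negative results

Subjects $t=1,\dots,n$ arrive in sequence. Subject $t$ has covariates $X_t\in[0,1]^d$ and potential outcomes $Y_t=(Y_{1,t},\dots,Y_{K,t})\in[0,1]^K$, where $K\ge2$ is fixed. The pairs $(Y_t,X_t)$ are i.i.d. A policy $\pi$ chooses a treatment $\pi_t\in\mathcal I=\{1,\dots,K\}$ using $n$, $X_t$, the past observations and external randomization. It then observes $Y_{\pi_t,t}$.

Let $F^i(\cdot,x)$ be the conditional cdf of $Y_{i,t}$ given $X_t=x$. Let $\mathscr D$ be a set of cdfs on $[0,1]$, and $\mathcal H$ a class of Borel functions from $[0,1]^d$ to $[0,1]$. Write $\lambda$ for Lebesgue measure and fix $\bar c\ge1$. The model consists of all distributions such that
$$\mathbb P_X\le\bar c\lambda,\qquad F^i(\cdot,x)\in\mathscr D,\qquad F^i(y,\cdot)\in\mathcal H\qquad\text{for all } i,x,y. \tag{1}$$

Given a functional $\mathsf T:\mathscr D\to\mathbb R$, put $\theta^i(x)=\mathsf T(F^i(\cdot,x))$ and $\theta^\star=\max_i\theta^i$. The regret and the minimax expected regret are
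$$R_n(\pi)=\sum_{t=1}^n\big[\theta^\star(X_t)-\theta^{\pi_t}(X_t)\big],\qquad \mathcal R_n(\mathcal H)=\inf_\pi\sup\mathbb E R_n(\pi),$$
where the supremum runs over (1).

**Assumption 2.1.** For some $C>0$, $|\mathsf T(F)-\mathsf T(G)|\le C\|F-G\|_\infty$ for all $F,G\in\mathscr D$.

**Assumption 2.2.** Every $F\in\mathscr D$ has a density bounded by $B$.

Assumption 2.1 is implied by the Lipschitz condition of KPV. For $1\le p\le\infty$, let $H_p(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of $\mathcal H$ in $L^p(\lambda)$. Nets consist of $[0,1]$-valued Borel functions. For $p=\infty$ we use the supremum norm and read $1/p=0$ and $p/(p+1)=1$.

The symbol $\lesssim$ hides constants that may depend on fixed parameters such as $K,B,C,\bar c$, but not on $n$ or $\varepsilon$. They depend on $\mathcal H$ only through parameters named in the statement. Rates are asserted for all sufficiently large $n$.

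KPV do not need Assumption 2.2. Beyond Hölder balls it cannot simply be dropped.

**Theorem 2.3.** *Let $\mathscr D$ be the set of all cdfs on $[0,1]$ and let $\mathsf T(F)$ be the largest jump of $F$, so that Assumption 2.1 holds with $C=2$. Let $\mathcal H$ consist of the $[0,1]$-valued step functions of $x_1$ with at most two jumps. Then $H_p(\varepsilon)=O(\log(1/\varepsilon))$ for every $p<\infty$, but $\mathcal R_n(\mathcal H)\ge n/16$.*

Even with bounded densities, the bound $n\varepsilon+\sqrt{nH_2(\varepsilon)}$ that is available for the mean does not extend to all Lipschitz functionals. The next theorem identifies those to which it does.

**Theorem 2.4.** *Suppose Assumptions 2.1 and 2.2 hold and $\mathscr D$ is convex. The following are equivalent.*

*(i) There is a constant $c_0$ such that $\mathcal R_n(\mathcal H)\le c_0\big[n\varepsilon+\sqrt{nH_2(\varepsilon)}\big]$ for all $\mathcal H$, $n$ and $\varepsilon>0$.*

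*(ii) There are a probability measure $\nu$ on $[0,1]$ and a constant $C'$ such that*
$$|\mathsf T(F)-\mathsf T(G)|\le C'\|F-G\|_{L^2(\nu)}\qquad\text{for all }F,G\in\mathscr D.$$

Condition (ii) says that the relevant thresholds can be weighted in advance. It holds, even with $L^1(\nu)$ in place of $L^2(\nu)$, for the mean, the variance, trimmed means, Gini welfare, and the poverty rate at a fixed poverty line. By Theorem 3.7 below, it fails in general for quantiles and for the poverty rate at a line tied to the median. We obtain $\nu$ by the separation argument behind Pietsch's domination theorem; see Farmer and Johnson (2009) for its Lipschitz version.

## 3 The multiscale elimination policy

To describe the policy we rescale $\mathsf T$ so that $C=1$. We extend it to all bounded functions by McShane's formula $\mathsf T(G)=\inf_{F\in\mathscr D}\{\mathsf T(F)+\|F-G\|_\infty\}$, which preserves the Lipschitz constant. Estimates of a cdf therefore need not be monotone.

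We estimate a conditional cdf $F$ through its dyadic increments. For a tolerance $\Delta\in(0,1/2]$, let $J=\lceil\log_2(2B/\Delta)\rceil$. For $l=1,\dots,J$, define
$$g_l(x)=\big(F(j2^{-l},x)-F((j-1)2^{-l},x)\big)_{j=1}^{2^l}\in[0,b_l]^{2^l},\qquad b_l=\min(1,B2^{-l}).$$
For $y<1$, the interval $(0,2^{-J}\lfloor2^Jy\rfloor]$ is a disjoint union of dyadic intervals, at most one from each level. Given estimates $\hat g_l$, let $\hat F(y,x)$ be the sum of the corresponding coordinates. Set $\hat F(1,x)=1$ and $\hat\theta(x)=\mathsf T(\hat F(\cdot,x))$. With $|\cdot|$ denoting the maximum norm of a vector,
$$|\hat\theta(x)-\mathsf T(F(\cdot,x))|\le\|\hat F(\cdot,x)-F(\cdot,x)\|_\infty\le\frac\Delta2+\sum_{l=1}^J|\hat g_l(x)-g_l(x)|. \tag{2}$$

Level $l$ involves $2^l$ unknown functions, but each is the mean of an indicator with variance at most $B2^{-l}$. These two factors cancel in our bounds. The estimates $\hat g_l$ are defined in Lemmas A.3 and A.4, and the stage lengths of the following policy in Lemma A.1.

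> **Policy 1: Multiscale elimination.**
>
> **Inputs:** stage lengths $m_1,\dots,m_S$.
>
> **Set:** $\Delta_s=2^{-s}$, and $\mathcal A_1(x)=\mathcal I$ for all $x$.
>
> **For** $s=1,\dots,S$:
> 1. Assign each of the next $m_s$ subjects a treatment drawn uniformly from $\mathcal A_s(X_t)$.
> 2. For each $i$, compute $\hat\theta^i_s$ at tolerance $\Delta_s$ from the subjects who received $i$ in this stage.
> 3. Let $\mathcal A_{s+1}(x)=\{i\in\mathcal A_s(x):\hat\theta_s^i(x)\ge\max_{k\in\mathcal A_s(x)}\hat\theta_s^k(x)-2\Delta_s\}$.
>
> Assign every later subject a treatment from $\mathcal A_{S+1}(X_t)$. Stop as soon as $n$ subjects have been treated.

Successive elimination is due to Even-Dar, Mannor and Mansour (2006), and was used with covariates by Perchet and Rigollet (2013). In our setting there are in general no useful confidence intervals at a given $x$. The policy therefore does sometimes discard the best treatment, and we bound the resulting loss on average over $x$.

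### 3.1 Upper bounds for an arbitrary class

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon\in(0,1/2]$.*

*(i) For every $\mathcal H$ and $p\in[1,\infty]$, Policy 1 can be tuned so that*
$$\sup\mathbb ER_n\lesssim\log^2(1/\varepsilon)\Big[n\varepsilon^{p/(p+1)}+\sqrt{n(1+H_p(\varepsilon))}\Big],$$
*with a constant depending only on $K,B,C,\bar c$.*

*(ii) If $\mathsf T$ is Lipschitz in $L^1(\nu)$ for a probability measure $\nu$, then*
$$\mathcal R_n(\mathcal H)\lesssim\log(1/\varepsilon)\Big[n\varepsilon+\sqrt{n(1+H_1(\varepsilon))}\Big].$$

Part (ii) covers the mean and serves as our benchmark. Taking $\varepsilon=1/(2n)$ in part (i) shows that finite-dimensional classes lose only logarithms.

**Corollary 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, and $H_1(\varepsilon)\le D\log(e/\varepsilon)$ for all $\varepsilon\le1$, where $D\ge1$. Then $\mathcal R_n(\mathcal H)\lesssim\sqrt{Dn}\,\log^{5/2}n$.*

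An example is sparse logit or probit distribution regression. Here, for $0<y<1$, each section is a fixed monotone transform of a linear combination of $r$ out of $N$ given regressors. For each choice of regressors the class has pseudo-dimension at most $r$. By Haussler (1995), its $L^1$ covering number is at most $e(r+1)(2e/\varepsilon)^r$. The corollary thus applies with $D\asymp r\log(eN)$. The relevant regressors may change with the threshold, and no eigenvalue condition or bound on the coefficients is needed.

**Remark 3.3 (Estimation).** The same argument gives a conditional analogue of the Dvoretzky–Kiefer–Wolfowitz bound. In the setting of Corollary 3.2, $m$ i.i.d. observations yield
$$\mathbb E\int\|\hat F(\cdot,x)-F(\cdot,x)\|_\infty\,d\mathbb P_X(x)\lesssim\sqrt{D/m}\,\log^{3/2}m.$$
To see this, apply Lemma A.3 with equal weights and with $\Delta=\eta$ equal to the right-hand side, provided it is at most $1/2$. Otherwise the claim is trivial.

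### 3.2 Optimal rates under polynomial entropy and the margin condition

We now show that the exponent $p/(p+1)$ cannot be improved. We include the margin condition used by KPV, which is void for $\alpha=0$.

**Assumption 3.4.** For some $\alpha\ge0$ and $C_0\ge1$, and all $u>0$,
$$\mathbb P_X\big(x:0<\theta^\star(x)-\theta^i(x)\le u\text{ for some }i\big)\le C_0u^\alpha.$$

Write $\mathcal R_n^\alpha(\mathcal H)$ for the minimax expected regret when this assumption is added to (1). For $\rho>0$, define
$$\kappa=2+\alpha+\rho+\frac{(1+\alpha)\rho}{p}.$$

**Theorem 3.5.** *Suppose Assumptions 2.1 and 2.2 hold, $H_p(\varepsilon)\le A\varepsilon^{-\rho}$ for all $\varepsilon>0$, and $0\le\alpha<\rho$. If $p<\infty$, then*
$$\mathcal R_n^\alpha(\mathcal H)\lesssim n^{1-(1+\alpha)/\kappa}.$$
*If $p=\infty$, the same holds with an additional factor $\log^{1+\alpha}n$. Policy 1 attains these bounds.*

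For the lower bounds we use two standard targets. Both satisfy Assumptions 2.1 and 2.2.

**Assumption 3.6.** The set $\mathscr D$ consists of all cdfs on $[0,1]$ with densities in $[1/2,3/2]$. The functional $\mathsf T$ is either a quantile at a fixed level in $(0,1)$, or the negative relative poverty rate $-F(0.6\operatorname{med}(F))$.

**Theorem 3.7.** *Suppose Assumption 3.6 holds. Let $p\in[1,\infty]$, $\rho>0$, $\alpha\ge0$ and $C_0\ge6^\alpha$. There is a class $\mathcal H$, not depending on $n$, with $H_p(\varepsilon)\lesssim\varepsilon^{-\rho}$ and*
$$\mathcal R_n^\alpha(\mathcal H)\gtrsim n^{1-(1+\alpha)/\kappa}.$$

For $\alpha=0$, Theorem 3.1(ii) gives the mean a regret of at most $n^{1-1/(2+\rho)}\log n$ on the same class. In the worst case, a functional target therefore multiplies the entropy exponent by exactly $1+1/p$. For the usual $L^2$ entropy this factor is $3/2$. For $\alpha>0$, one may compare the classification rates under $L^p$ entropy in Section 4 of Audibert and Tsybakov (2007), which have $\kappa-\rho/p$ in place of $\kappa$.

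The source of the loss is simple. Perturb each conditional cdf by a bump of height and width about $w$, placed at its own quantile. Every quantile moves by about $w$. If the quantile varies with $x$, however, a given section changes only on a set of measure about $w$. Its change in $L^p$ is then only about $w^{1+1/p}$.

### 3.3 Optimal rates under integrated smoothness

Theorem 3.7 concerns a least favourable class. The loss also occurs in classical ones. Fix $\gamma\in(0,1]$ and $L\ge1$. Let $\mathcal H_{\gamma,p}$ be the set of Borel functions $h:[0,1]^d\to[0,1]$ with
$$\|h(\cdot+v)-h\|_p\le L\|v\|^\gamma\qquad\text{for all }v\in\mathbb R^d,$$
where the norm on the left is taken over $\{x:x,x+v\in[0,1]^d\}$. For $p=\infty$ this is the Hölder condition of KPV. For finite $p$ it is a Nikolskii condition. It covers Sobolev balls and, for $\gamma=p=1$, bounded variation. Put
$$e_{\gamma,p}=\frac{\gamma}{\gamma+d+\max\{\gamma,d/p\}}.$$
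For these classes the $\hat g_l$ are truncated histograms, with a different cubic partition at each level $l$.

**Theorem 3.8.** *Under Assumptions 2.1 and 2.2, Policy 1 can be tuned so that, over the model with $\mathcal H=\mathcal H_{\gamma,p}$,*
$$\sup\mathbb ER_n\lesssim n^{1-e_{\gamma,p}}\times\begin{cases}1&\text{if }\gamma p>d,\\ \log^3n&\text{if }\gamma p=d,\\ (\log n)^{e_{\gamma,p}}&\text{if }\gamma p<d.\end{cases}$$

Call a policy *binned* if it divides $[0,1]^d$ into equal cubes, whose number may depend on $n$, and runs a separate policy without covariates in each cube. The F-UCB policy of KPV on a cubic partition is binned.

**Theorem 3.9.** *Let $\mathscr D$ be as in Assumption 3.6.*

*(i) For the functionals in Assumption 3.6, $\mathcal R_n(\mathcal H_{\gamma,p})\gtrsim n^{1-e_{\gamma,p}}$.*

*(ii) For the same functionals and $p<\infty$, every binned policy satisfies*
$$\sup\mathbb ER_n\gtrsim n^{1-\gamma/(2\gamma+d+d/p)}.$$

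*(iii) If $\gamma p<d$ and $\mathsf T(F)=\sup_y|F(y)-y|$, then $\mathcal R_n(\mathcal H_{\gamma,p})\gtrsim n^{1-e_{\gamma,p}}(\log n)^{e_{\gamma,p}}$.*

Thus, as a statement about all Lipschitz functionals, Theorem 3.8 is exact whenever $\gamma p\ne d$, including its logarithm. Binning replaces the maximum in $e_{\gamma,p}$ by a sum.

For the mean, the exponent is $1-\gamma/(2\gamma+d)$ for every $p$. Indeed, inequality (6) below and rounding give $H_1(\varepsilon)\lesssim\varepsilon^{-d/\gamma}\log(1/\varepsilon)$, so Theorem 3.1(ii) applies. The lower bound of KPV applies because $\mathcal H_{\gamma,p}$ contains a Hölder ball. Quantiles are therefore polynomially harder than the mean exactly when $\gamma p<d$. For finite $p>d/\gamma$, our upper bound does not follow from KPV by embedding, because the sections are then only Hölder of order $\gamma-d/p$.

## 4 Conclusion

Whether a functional target is as easy as the mean depends on the norm in which the regression class is small. With bounded densities, finite dimension or entropy bounds in the supremum norm preserve the rates available for the mean, up to logarithms. Entropy bounds in $L^p$ do not, and we have determined the worst-case loss.

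Our policies use the horizon and the model parameters, and the estimator for general classes is not computationally efficient. We have not determined the optimal dependence on $K$, the exact logarithms in the remaining cases, or the margin rates for $\alpha\ge\rho$ and for $\mathcal H_{\gamma,p}$.

# Appendices

## A Auxiliary results

Lemmas A.1, A.3 and A.4 are stated under Assumptions 2.1 and 2.2 with $C=1$. Each subject then contributes regret at most one.

A *thinned sample* of size $m$ consists of i.i.d. triples $(O_t,X_t,O_tY_t)$. Here $Y_t$ is a scalar outcome whose conditional cdf $F$ satisfies (1), and $O_t\in\{0,1\}$ is conditionally independent of $Y_t$ given $X_t$. We write $\mu(\cdot)=\mathbb P(O_t=1,X_t\in\cdot)\le\bar c\lambda$ and $\theta(x)=\mathsf T(F(\cdot,x))$.

A pair $(\beta,V)$ is *attainable at tolerance $\Delta$* if, for every $m$, one estimator $\hat\theta$ satisfies
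$$\mathbb E\int(|\hat\theta-\theta|-\Delta)_+\,d\mu\le\beta+\frac V{m\Delta} \tag{3}$$
for all thinned samples of size $m$. We repeatedly use
$$(z-\tau)_+\le z^q\tau^{1-q}\qquad\text{for }z\ge0,\ \tau>0,\ q\ge1. \tag{4}$$

**Lemma A.1.** *Let $(\beta_s,V_s)$ be attainable at tolerance $\Delta_s$ for $s\le S$. Run Policy 1 with the corresponding estimators and $m_s=1+\lfloor\sqrt{nV_s}\,\Delta_s^{-1-\alpha/2}\rfloor$. Under Assumption 3.4,*
$$\mathbb ER_n\lesssim1+n\Delta_S^{1+\alpha}+\sum_{s=1}^S\Big(n\beta_s+\sqrt{nV_s\Delta_s^\alpha}\Big).$$

*Proof.* Extend the sequence of subjects, if necessary, so that all stages are defined. Let
$$e_s(x)=\max_{i\in\mathcal A_s(x)}\big(|\hat\theta^i_s(x)-\theta^i(x)|-\Delta_s\big)_+,\qquad M_s(x)=\max_{i\in\mathcal A_s(x)}\theta^i(x).$$
Given the earlier stages, the stage-$s$ data on treatment $i$ form a thinned sample with $d\mu\ge K^{-1}\mathbf 1\{i\in\mathcal A_s(x)\}\,d\mathbb P_X$. Hence
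$$\mathbb E\int e_s\,d\mathbb P_X\le K^2\Big(\beta_s+\frac{V_s}{m_s\Delta_s}\Big).$$

Fix $x$. All active treatments are estimated to within $\Delta_s+e_s$. If a treatment attaining $M_s$ is eliminated, the empirically best treatment leads it by more than $2\Delta_s$, and so has true value at least $M_s-2e_s$. The empirically best treatment always survives. Thus $M_{s+1}\ge M_s-2e_s$ in all cases. Moreover, every survivor has true value at least $M_s-4\Delta_s-2e_s$.

Since $M_1=\theta^\star$, the loss $z=\theta^\star-\theta^i$ of any $i\in\mathcal A_{s+1}$ is at most $4\Delta_s+2\sum_{r\le s}e_r$. If $z>8\Delta_s$, this gives $z\le4\sum_{r\le s}e_r$. Therefore
$$z\le8\Delta_s\mathbf 1\{0<z\le8\Delta_s\}+4\sum_{r\le s}e_r.$$
The covariates of a subject are independent of the preceding stages. Summing over subjects and using Assumption 3.4 and $\Delta_s=2\Delta_{s+1}$, we obtain
$$\mathbb ER_n\lesssim\sum_{s=1}^Sm_s\Delta_s^{1+\alpha}+n\Delta_S^{1+\alpha}+n\sum_{s=1}^S\Big(\beta_s+\frac{V_s}{m_s\Delta_s}\Big).$$
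Substituting $m_s$ proves the lemma. ∎

The next estimator is built from pairwise tests, in the tradition of Le Cam, Birgé and Yatracos; see Baraud (2021). Each test examines, at each $x$, only the coordinate in which two candidates differ most.

**Lemma A.2.** *Let $I_1,\dots,I_k$ be Borel sets, and suppose $g(x)=(\mathbb P(Y_t\in I_j\mid X_t=x))_{j\le k}$ lies in $[0,b]^k$, where $b\le1$. Let $\mathcal G$ be a finite set of Borel maps into $[0,b]^k$, and let $\tau>0$. There is an estimator $\hat g\in\mathcal G$, based on a thinned sample of size $m$, such that for every $g_0\in\mathcal G$*
$$\mathbb E\int(|\hat g-g|-5\tau)_+\,d\mu\le17\int(|g_0-g|-\tau)_+\,d\mu+\frac{64\,b\log|\mathcal G|}{m\tau}.$$

*Proof.* We may assume $\tau\le b$, since otherwise the left-hand side vanishes. For $f,f'\in\mathcal G$, let $j(x)$ be the first index maximizing $|f_j(x)-f'_j(x)|$. Let $\phi_{f,f'}(x)\in\mathbb R^k$ have entry
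$$\operatorname{sign}\big(f_j(x)-f_j'(x)\big)\,\mathbf 1\{|f(x)-f'(x)|>4\tau\}$$
at $j=j(x)$, and zeros elsewhere. With $\xi_t=(\mathbf 1\{Y_t\in I_j\})_{j\le k}$, set
$$W(f,f')=\frac1m\sum_{t=1}^mO_t\Big\langle\phi_{f,f'}(X_t),\ \xi_t-\frac{f(X_t)+f'(X_t)}2\Big\rangle=-W(f',f).$$
Let $\hat g$ minimize $f\mapsto\max_{f'}W(f',f)$.

Fix $g_0$, and write
$$\beta=\int(|g_0-g|-\tau)_+\,d\mu,\qquad E_f=\{|f-g_0|>4\tau\},\qquad\mathcal L(f)=\int_{E_f}|f-g_0|\,d\mu.$$
Then $\mu(E_f)\le\mathcal L(f)/(4\tau)$. A term $Z$ of the sum defining $W(f,g_0)$ satisfies $|Z|\le1$ and
$$\mathbb EZ\le\int_{E_f}|g-g_0|\,d\mu-\frac{\mathcal L(f)}2\le\beta-\frac{\mathcal L(f)}4,\qquad\mathbb EZ^2\le(b+b^2)\mu(E_f)\le\frac{b\mathcal L(f)}{2\tau}.$$
Let $v=\tau/(4b)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{vZ}\le\exp\{v(\beta-\mathcal L(f)/8)\}$. Consequently $\Xi=\max_f\{W(f,g_0)+\mathcal L(f)/8\}$ satisfies $\mathbb Ee^{mv\Xi}\le|\mathcal G|e^{mv\beta}$. Jensen's inequality gives
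$$\mathbb E\Xi\le\beta+\frac{4b\log|\mathcal G|}{m\tau}.$$
By antisymmetry and the definition of $\hat g$,
$$\mathcal L(\hat g)/8\le\Xi+W(g_0,\hat g)\le\Xi+\max_{f'}W(f',g_0)\le2\Xi.$$
Finally, $\int(|\hat g-g|-5\tau)_+\,d\mu\le\mathcal L(\hat g)+\beta$. ∎

In the next two lemmas, $\Delta\in(0,1/2]$, $J$ is as in Section 3, and $\omega_1,\dots,\omega_J$ are positive weights with sum one. By (2),
$$\big(\|\hat F(\cdot,x)-F(\cdot,x)\|_\infty-\Delta\big)_+\le\sum_{l=1}^J\big(|\hat g_l(x)-g_l(x)|-\omega_l\Delta/2\big)_+. \tag{5}$$
Both lemmas bound the right-hand side. They therefore prove (3) with the Kolmogorov distance in place of $|\hat\theta-\theta|$.

**Lemma A.3.** *For every $p\in[1,\infty]$ and $\eta>0$, the following pair is attainable at tolerance $\Delta$:*
$$\beta=7\bar cB\eta,\qquad V=1280B\sum_{l=1}^J\omega_l^{-1}H_p\Big(\frac{\omega_l\Delta\,(2^{J-l}\eta)^{1/p}}{20}\Big).$$

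*Proof.* Let $\tau_l=\omega_l\Delta/10$ and $\varepsilon_l=\tau_l(2^{J-l}\eta)^{1/p}/2$. Take a smallest $\varepsilon_l$-net of $\mathcal H$. Let $\mathcal G_l$ consist of all maps whose $2^l$ coordinates are differences of two net elements, truncated to $[0,b_l]$. Then
$$b_l\log|\mathcal G_l|\le B2^{-l}\cdot2^{l+1}H_p(\varepsilon_l)=2BH_p(\varepsilon_l).$$
Some $g_0\in\mathcal G_l$ approximates every coordinate of $g_l$ to within $2\varepsilon_l$ in $L^p$. For $p<\infty$, inequality (4) gives
$$\int(|g_0-g_l|-\tau_l)_+\,d\mu\le\bar c\,\tau_l^{1-p}2^l(2\varepsilon_l)^p=\bar c\,2^J\tau_l\eta.$$
For $p=\infty$ the integral is zero. Define $\hat g_l$ by Lemma A.2 with $\tau=\tau_l$. Sum over $l$ using (5) and $2^J\Delta\le4B$. ∎

**Lemma A.4.** *Let $\mathcal H=\mathcal H_{\gamma,p}$, $\rho=d/\gamma$ and $q=\min(p,2)$. For every $u\in(0,1]$, a pair with*
$$\beta\lesssim u^q\Delta^{1-q},\qquad V\lesssim u^{-\rho}\sum_{l=1}^J\omega_l^{-1-\rho}\,l\,2^{l(\rho/p-1)}$$
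*is attainable at tolerance $\Delta$.*

*Proof.* Divide $[0,1]^d$ into $P^d$ equal cubes, and let a bar denote the Lebesgue average on each cube. For $h\in\mathcal H_{\gamma,p}$ and $p<\infty$, Jensen's inequality yields
$$\|h-\bar h\|_p^p\le P^d\int_{\|v\|_\infty\le1/P}\|h(\cdot+v)-h\|_p^p\,dv.$$
Hence
$$\|h-\bar h\|_p\lesssim P^{-\gamma}, \tag{6}$$
and this is immediate for $p=\infty$.

Let $g_l^\mu$ be the $\mu$-average of $g_l$ on each cube of positive $\mu$-measure. Averaging is a contraction in $L^q(\mu)$, so
$$\big\||g_l-g_l^\mu|\big\|_{L^q(\mu)}\le2\big\||g_l-\bar g_l|\big\|_{L^q(\mu)}\lesssim2^{l/p}P^{-\gamma}.$$

On a cube $Q$ containing $N$ observed outcomes, let $\hat g_l$ be their relative frequencies in the level-$l$ intervals, truncated at $b_l$. Set $\hat g_l=0$ if $N=0$. The error $|\hat g_l-g_l^\mu|$ never exceeds $b_l$. Bernstein's inequality therefore gives, for all $z>0$,
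$$\mathbb P\big(|\hat g_l-g_l^\mu|>z\mid N\big)\le2^{l+1}\exp\{-3Nz^2/(8b_l)\}.$$
It follows that $\mathbb E[|\hat g_l-g^\mu_l|^2\mid N]\lesssim lb_l/(N+1)$. Since $N$ is binomial, $\mathbb E(N+1)^{-1}\le1/(m\mu(Q))$. Summing over cubes,
$$\mathbb E\int|\hat g_l-g_l^\mu|^2\,d\mu\lesssim l2^{-l}P^d/m.$$
Apply (4) with exponent $q$ to the bias and with exponent $2$ to the stochastic error. This gives
$$\mathbb E\int(|\hat g_l-g_l|-2\tau)_+\,d\mu\lesssim\tau^{1-q}\big(2^{l/p}P^{-\gamma}\big)^q+\frac{l2^{-l}P^d}{m\tau}.$$
At level $l$, take $\tau=\omega_l\Delta/4$ and $P=\lceil(2^{l/p}/(\omega_lu))^{1/\gamma}\rceil$, and sum using (5). ∎

To choose the weights, note that for positive numbers $v_l$ the choice $\omega_l\propto v_l^{1/(2+\rho)}$ gives
$$\sum_l\omega_l^{-1-\rho}v_l=\Big(\sum_lv_l^{1/(2+\rho)}\Big)^{2+\rho}. \tag{7}$$

In all lower bounds, $\mathbb P_X=\lambda$ and the potential outcomes are conditionally independent given $X_t$. We use the following form of Assouad's argument.

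**Lemma A.5.** *Draw the distribution of $(Y_t,X_t)$ from a prior that also determines signs $\sigma_j$, each uniform on $\{-1,1\}$. Let $E_j$ be disjoint sets and $z>0$, and suppose that*
$$\sigma_j\big(\theta^2(x)-\theta^i(x)\big)\ge z\qquad\text{for all }x\in E_j\text{ and }i\ne2.$$
*Suppose also that, for each $j$, the laws of $(Y_t,X_t)_{t\le n}$ given $\sigma_j=1$ and given $\sigma_j=-1$ are within $1/2$ in total variation. Then every policy has prior expected regret at least $nz\lambda(\bigcup_jE_j)/4$.*

*Proof.* Fix $t$ and $x\in E_j$. Whether subject $t$ would receive treatment 2 if $X_t=x$ is a randomized test of $\sigma_j$ based on the past. It errs with probability at least $1/4$, and an error costs at least $z$. The vector $X_t$ is uniform and independent of the past and of the prior draw. Integrate over $x$ and sum over $t$. ∎

For a product prior it suffices, by convexity, to verify the total variation condition with all other coordinates fixed.

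## B Proofs of results in Section 2

### B.1 Proof of Theorem 2.3

The entropy bound follows by discretizing two jump locations and three values.

Divide $[0,1]^d$ along $x_1$ into $M=2n$ equal slabs. On slab $j$, let all outcomes take the two values $(2j-1)/(2M)$ and $j/M$. The first value has probability $3/4$ under treatments $i\ne2$, and $(3+\sigma_j)/4$ under treatment 2. The signs are independent and uniform.

Every section equals one on an initial run of slabs, is constant on the next slab, and vanishes afterwards. It thus belongs to $\mathcal H$. A given slab is visited with probability at most $1/2$, which verifies the total variation condition. Lemma A.5 applies with $z=1/4$. ∎

### B.2 Proof of Theorem 2.4

**Step 1: (ii) implies (i).** This direction is the reduction of Foster and Rakhlin (2020), applied at every threshold. We use two known facts.

(a) For squared loss on $[0,1]$, the exponentially weighted average of $N$ predictors with learning rate $1/2$ has cumulative loss at most $2\log N$ above that of the best predictor (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

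(b) For $\hat\theta\in\mathbb R^K$ and $\Gamma>0$, let $p_i=1/\{K+\Gamma(\max_k\hat\theta_k-\hat\theta_i)\}$, except that the first maximizer receives all remaining mass. Then, for every $\theta\in\mathbb R^K$ (Foster and Rakhlin, 2020, Lemma 3),
$$\max_i\theta_i-\sum_ip_i\theta_i\le\frac{2K}\Gamma+\frac\Gamma4\sum_ip_i(\hat\theta_i-\theta_i)^2.$$

Extend $\mathsf T$ to $L^2(\nu)$ by McShane's formula with constant $C'$. For each $i$ and $y$, apply (a) to a smallest $\varepsilon$-net of $\mathcal H$, predicting $\mathbf 1\{Y_{i,t}\le y\}$ on the rounds in which $i$ is assigned. Call the prediction $\hat F_t^i(y,X_t)$. Assign treatments by (b) with $\hat\theta_i=\mathsf T(\hat F^i_t(\cdot,X_t))$.

Taking expectations in (a) and summing over $i$ gives, for every $y$,
$$\sum_t\mathbb E\big[\hat F_t^{\pi_t}(y,X_t)-F^{\pi_t}(y,X_t)\big]^2\le K\big(2H_2(\varepsilon)+\bar cn\varepsilon^2\big).$$
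Integrate with respect to $\nu$, and use (ii) and (b). This yields
$$\mathbb ER_n\le\frac{2Kn}\Gamma+\frac\Gamma4C'^2K\big(2H_2(\varepsilon)+\bar cn\varepsilon^2\big).$$
Optimizing over $\Gamma$ proves (i).

**Step 2: A consequence of (i).** We may assume that $\mathsf T$ is not constant. Let $\mathcal U\subset C[0,1]$ be the set of functions $(F-G)/(\mathsf T(F)-\mathsf T(G))$ with $F,G\in\mathscr D$ and $\mathsf T(F)>\mathsf T(G)$. Take $u_1,\dots,u_r\in\mathcal U$ and positive weights $\omega_k$ with sum one. Put
$$\eta=\Big(\max_y\sum_k\omega_ku_k(y)^2\Big)^{1/2}>0.$$
We claim that $\eta\ge1/(16c_0)$.

Let $u_k$ arise from the pair $(F,G)$. On $[0,\mathsf T(F)-\mathsf T(G)]$, the map $v\mapsto\mathsf T(G+vu_k)$ is Lipschitz with average slope one. It therefore has derivative at least one at some interior point. Let $G_k$ be the cdf corresponding to that point. For some $a>0$ and all $k$,
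$$G_k\pm au_k\in\mathscr D,\qquad\pm\big[\mathsf T(G_k\pm au_k)-\mathsf T(G_k)\big]\ge a/2.$$

Partition $[0,1]^d$ into sets $D_k$ of measure $\omega_k$. Given $n$, subdivide them into cells $E_j$ of measure at most $1/(2n)$. On $E_j\subset D_k$, give treatments $i\ne2$ the cdf $G_k$, and give treatment 2 the cdf $G_k+\sigma_jau_k$. Let $\mathcal H$ consist of all resulting sections, for all choices of signs. As in Section B.1, Lemma A.5 gives $\mathcal R_n(\mathcal H)\ge na/8$.

Each section at $y$ is within $a\eta$ in $L^2$ of $\sum_kG_k(y)\mathbf 1_{D_k}$. The latter function is $B$-Lipschitz in $y$. Hence $H_2(2a\eta)\le\log(1+B/(a\eta))$, whatever the value of $n$. Apply (i) with $\varepsilon=2a\eta$, divide by $n$, and let $n\to\infty$. We get $a/8\le2c_0a\eta$, as claimed.

**Step 3: Construction of $\nu$.** By Step 2, the convex hull of $\{u^2:u\in\mathcal U\}$ is disjoint from the open convex set $\mathcal O=\{f\in C[0,1]:\max f<(16c_0)^{-2}\}$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\nu$ such that
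$$\int f\,d\nu\le\int u^2\,d\nu\qquad\text{for all }f\in\mathcal O\text{ and }u\in\mathcal U.$$
The set $\mathcal O$ is stable under subtraction of nonnegative functions, so $\nu\ge0$. Normalize $\nu$ to have mass one, and take constant functions $f$ increasing to $(16c_0)^{-2}$. This gives (ii) with $C'=16c_0$. ∎

## C Proofs of results in Section 3

### C.1 Proof of Theorem 3.1

(i) Let $J_0=\lceil\log_2(2B/\varepsilon)\rceil$ and $\delta_0=20J_0\varepsilon^{p/(p+1)}$. If $\delta_0>1/2$, the bound $R_n\le n$ suffices. Otherwise choose $\delta=\Delta_S\in[\delta_0,2\delta_0)$. Then $S\le J_0$, and $J\le J_0$ in every stage.

Apply Lemma A.3 with $\omega_l=1/J$ and $\eta=\delta$. All net radii are at least $\delta^{1+1/p}/(20J_0)\ge\varepsilon$. Hence $\beta_s\lesssim\delta$ and $V_s\lesssim J_0^2H_p(\varepsilon)$. Lemma A.1 with $\alpha=0$ gives
$$\mathbb ER_n\lesssim1+J_0n\delta+J_0^2\sqrt{nH_p(\varepsilon)},$$
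which proves the claim.

(ii) Rescale $\mathsf T$ so that it is $1$-Lipschitz in $L^1(\nu)$, and extend it in that norm. Estimate each section by Lemma A.2 with $k=b=1$, $I_1=[0,y]$, $\tau=\Delta/5$, and a smallest $\varepsilon$-net in $L^1$. The resulting $\hat F$ is a step function of $y$. Jensen's inequality gives
$$(|\hat\theta(x)-\theta(x)|-\Delta)_+\le\int\big(|\hat F(y,x)-F(y,x)|-\Delta\big)_+\,d\nu(y).$$
Thus $(17\bar c\varepsilon,\,320H_1(\varepsilon))$ is attainable at every tolerance. Apply Lemma A.1 with $\alpha=0$ and $\Delta_S\in[\varepsilon,2\varepsilon)$. ∎

### C.2 Proof of Theorem 3.5

Let $\Lambda=1$ if $p<\infty$, and $\Lambda=\log^{2+\rho}n$ if $p=\infty$. Choose $\delta=\Delta_S\asymp(\Lambda/n)^{1/\kappa}$, so that $J\lesssim\log n$ in every stage. Lemma A.3 and (7) with $v_l=2^{-(J-l)\rho/p}$ provide, for any $\eta_s>0$, attainable pairs with
$$\beta_s\lesssim\eta_s,\qquad V_s\lesssim\Lambda\Delta_s^{-\rho}\eta_s^{-\rho/p}.$$
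Take $\eta_s=\delta^{1+\alpha}(\delta/\Delta_s)^\zeta$ with $\zeta=(\rho-\alpha)/(2\rho)>0$. Then
$$V_s\Delta_s^\alpha\lesssim\Lambda\,\delta^{2(1+\alpha)-\kappa}\,(\delta/\Delta_s)^{\rho-\alpha-\zeta\rho/p},$$
and the last exponent is at least $(\rho-\alpha)/2>0$. Both sums in Lemma A.1 are therefore geometric, and
$$\mathbb ER_n\lesssim1+n\delta^{1+\alpha}+\delta^{1+\alpha}\sqrt{n\Lambda\delta^{-\kappa}}\lesssim n(\Lambda/n)^{(1+\alpha)/\kappa}.$$
Since $\kappa\ge2+\rho$, this proves both statements. ∎

### C.3 Proof of Theorem 3.7

**Step 1: A moving perturbation.** For $v\in[0,1]$, let $U_v(y)=y-vy(1-y)/4$. Its density lies in $[3/4,5/4]$. Let $q_v$ be its quantile at the target level $\tau_0$, where $\tau_0=1/2$ for the poverty rate. Then
$$\tau_0\le q_v\le1-\tfrac45(1-\tau_0),\qquad\frac{dq_v}{dv}=\frac{q_v(1-q_v)}{4U_v'(q_v)}.$$
Put $z_v=q_v$ for the quantile and $z_v=0.6q_v$ for the poverty rate. In both cases $dz_v/dv$ lies between a positive constant and one.

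Let $\psi(z)=(1-|z|)_+$ and fix a sufficiently small $w_0>0$. For $w\le w_0$ and $|a|\le w/4$, define
$$G_{v,a}(y)=U_v(y)-a\psi\big((y-z_v)/w\big)\in\mathscr D.$$
The difference $\mathsf T(G_{v,a})-\mathsf T(U_v)$ has the sign of $a$ and absolute value at least $2|a|/3$. For the quantile, this holds because $G_{v,a}(q_v)=\tau_0-a$ and the density is at most $3/2$. For the poverty rate, the median is unchanged and the difference equals $a$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathsf{KL}(G_{v,a},G_{v,-a})\le16a^2/w. \tag{8}$$

Take a partition $(Q_j)$ of $[0,1]^d$, a function $\varphi:[0,1]^d\to[0,1]$, and $0<a\le w/4$. With independent uniform signs, set
$$F^i(\cdot,x)=U_{x_1}\quad(i\ne2),\qquad F^2(\cdot,x)=G_{x_1,\,\sigma_ja\varphi(x)}\quad(x\in Q_j). \tag{9}$$
Suppose that
$$32na^2\int_{Q_j}\varphi^2\,d\lambda\le w\qquad\text{for every }j. \tag{10}$$
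By (8), changing one sign gives a divergence of at most $1/2$ between the laws of the full samples. Pinsker's inequality and Lemma A.5, applied with $E_j=Q_j\cap\{\varphi\ge1/2\}$, show that every policy satisfies
$$\max_\sigma\mathbb ER_n\ge na\,\lambda(\varphi\ge1/2)/12. \tag{11}$$

For fixed $y$, the difference $F^2(y,\cdot)-F^1(y,\cdot)$ vanishes outside $\{x:|z_{x_1}-y|<w\}$. This set is a slab of width $\lesssim w$.

**Step 2: The class.** For each dyadic $w\le w_0$, set
$$a=w/4,\qquad\varepsilon_w=w^{1+(1+\alpha)/p},\qquad P=\lceil\varepsilon_w^{-\rho}/w\rceil.$$
Let the $Q_j$ be $P$ equal slabs along $x_1$, and let $\varphi$ be the indicator of the first fraction $w^\alpha$ of each slab. Define $\mathcal H$ as the set of all sections in (9), over all such $w$ and all signs.

For given $w$, all treatments are tied outside a set of measure $w^\alpha$. On that set the nonzero gaps are at least $w/6$. Hence Assumption 3.4 holds with $C_0=6^\alpha$.

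**Step 3: Entropy.** Since $wP\ge1$, the perturbation of a given section meets $\lesssim wP\lesssim\varepsilon_w^{-\rho}$ of the slabs $Q_j$. It is supported on a set of measure $\lesssim w^{1+\alpha}$, so its $L^p$ norm is $\lesssim\varepsilon_w$.

Fix $\varepsilon\le1$. Restricting $y$ to a grid of mesh $\varepsilon$ changes sections by at most $3\varepsilon/2$ uniformly. If $\varepsilon_w\le\varepsilon$, approximate each section by the unperturbed one. At most $\log_2(1/\varepsilon)$ values of $w$ remain. For each of them and each grid point, the number of distinct sections is at most $\exp(c\varepsilon^{-\rho})$. Thus $H_p(c'\varepsilon)\lesssim\varepsilon^{-\rho}+\log(e/\varepsilon)\lesssim\varepsilon^{-\rho}$, for constants $c$ and $c'$.

**Step 4: Conclusion.** Condition (10) reads $2nw^{1+\alpha}\le P$, and it holds if $2nw^\kappa\le1$. Take the largest dyadic $w\le w_0$ with the latter property. Then (11) gives regret at least $nw^{1+\alpha}/48\gtrsim n^{1-(1+\alpha)/\kappa}$. ∎

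### C.4 Proof of Theorem 3.8

Put $\rho=d/\gamma$ and $\rho'=(\rho/p-1)_+$, so that $e_{\gamma,p}=1/(2+\rho+\rho')$. Let $\Lambda$ equal $1$, $\log^{3+\rho}n$ or $\log n$ according as $\gamma p>d$, $\gamma p=d$ or $\gamma p<d$. Choose $\delta=\Delta_S\asymp(\Lambda/n)^{e_{\gamma,p}}$.

Lemma A.4 and (7) with $v_l=l2^{l(\rho/p-1)}$ give $V_s\lesssim\Lambda\Delta_s^{-\rho'}u_s^{-\rho}$. Take $u_s=\delta(\Delta_s/\delta)^\zeta$ with $\zeta\le1$, so that $u_s\le1$. Then
$$\beta_s\lesssim\delta(\Delta_s/\delta)^{q\zeta+1-q},\qquad V_s\lesssim\Lambda\delta^{-\rho-\rho'}(\Delta_s/\delta)^{-\rho'-\rho\zeta}.$$

If $\gamma p>d$, then $p>1$ and hence $q>1$. If $\gamma p<d$, then $\rho'>0$. In both cases we can choose $\zeta\in(-\rho'/\rho,\,1-1/q)$, which makes both exponents of $\Delta_s/\delta$ negative. Lemma A.1 with $\alpha=0$ yields
$$\mathbb ER_n\lesssim1+n\delta+\sqrt{n\Lambda\delta^{-\rho-\rho'}}\lesssim n\delta.$$

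If $\gamma p=d$, take $\zeta=0$. The sums then cost a further factor $S\lesssim\log n$. The total power of the logarithm is $1+(3+\rho)/(2+\rho)\le3$. ∎

### C.5 Proof of Theorem 3.9

**Step 1: Smoothness.** In (9), let the $Q_j$ be $P^d$ equal cubes with centres $c_j$, and let $\varphi(x)=1-2P\|x-c_j\|_\infty$ on $Q_j$. Then $\lambda(\varphi\ge1/2)=2^{-d}$.

For fixed $y$, the perturbation $h=F^2(y,\cdot)-F^1(y,\cdot)$ is bounded by $a$ and has Lipschitz constant at most $a(2P+1/w)$. It vanishes outside a set of measure $\lesssim w$. Therefore
$$\|h(\cdot+v)-h\|_p\lesssim aw^{1/p}\min\{1,(P+1/w)\|v\|\}\le aw^{1/p}(P+1/w)^\gamma\|v\|^\gamma.$$
The increments of $F^1(y,\cdot)$ are at most $\|v\|^\gamma/16$. Since $L\ge1$, there is a $c_1>0$ such that all sections lie in $\mathcal H_{\gamma,p}$ whenever
$$aw^{1/p}(P+1/w)^\gamma\le c_1. \tag{12}$$
Below, $c>0$ denotes a sufficiently small constant.

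**Step 2: Proof of (i).** First take $w=w_0$, $P=\lceil n^{1/(2\gamma+d)}\rceil$ and $a=cP^{-\gamma}$. Conditions (10) and (12) hold, and (11) gives the lower bound $n^{1-\gamma/(2\gamma+d)}$.

Next let $p<\infty$ and $\gamma'=\gamma p/(p+1)$. For any $P\ge1$, the choice
$$w=cP^{-\gamma'},\qquad a=w/4 \tag{13}$$
satisfies (12), because the left-hand side is at most $w^{1+1/p}P^\gamma+w^{1/p}\le2c^{1/p}$. With $P=\lceil n^{1/(\gamma'+d)}\rceil$, condition (10) holds as well. Now (11) gives the lower bound
$$n^{1-\gamma'/(\gamma'+d)}=n^{1-\gamma/(\gamma+d+d/p)}.$$
The larger of the two bounds is $n^{1-e_{\gamma,p}}$.

**Step 3: Proof of (ii).** Suppose the policy uses $P_0^d$ bins. Apply (13) with $P=2P_0$ and with signs alternating along the first coordinate. In each bin, treatment 2 is better by at least $a/3$ on a fraction $2^{-d-1}$, and worse by at least $a/3$ on an equal fraction. Given the bin, the assignment is independent of $X_t$. The regret is therefore $\gtrsim nP_0^{-\gamma'}$.

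Now use (9) with one common sign, $\varphi\equiv1$, $w=w_0$ and $a=c\min\{1,(P_0^d/n)^{1/2}\}$. The perturbations are $a/w_0$-Lipschitz in $x_1$, so both distributions belong to the model. By (8), the two laws of the data falling into any one bin have divergence at most $16nP_0^{-d}a^2/w_0\le1/2$. Each assignment uses only the data of its own bin. The testing argument of Lemma A.5 thus gives regret $\gtrsim\min\{n,(nP_0^d)^{1/2}\}$.

For every $P_0$, the larger of these two bounds is
$$\gtrsim n^{1-\gamma'/(2\gamma'+d)}=n^{1-\gamma/(2\gamma+d+d/p)}.$$

**Step 4: Proof of (iii).** Keep the cubes and $\varphi$ from Step 1. Set
$$P=\lceil(n/\log n)^{1/(\gamma'+d)}\rceil,\qquad k=\lceil P^{\gamma'}/c\rceil,\qquad w=1/(2k),\qquad a=w/4.$$
Give the cubes independent labels $r_j$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,k\}$. Let $\sigma_j=1$ if $r_j\ne0$, and $\sigma_j=-1$ otherwise. For $x\in Q_j$, define
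$$F^i(y,x)=y-\tfrac a4\psi(2y-1)\quad(i\ne2),\qquad F^2(y,x)=y-a\varphi(x)\mathbf 1\{r_j\ne0\}\,\psi(y/w-2r_j+1).$$
These cdfs belong to $\mathscr D$. We have $\theta^i=a/4$ for $i\neq 2$ and $\theta^2=a\varphi\mathbf 1\{r_j\ne0\}$. The gap condition of Lemma A.5 therefore holds on $Q_j\cap\{\varphi\ge1/2\}$ with $z=a/4$.

Fix all labels except $r_j$. The likelihood ratio of $r_j=r$ against $r_j=0$ is $\prod_t(1+f_r(X_t,Y_{2,t}))$. The functions $f_r$ have disjoint supports. Under $r_j=0$ they are centred and satisfy $\mathbb Ef_r^2\le wP^{-d}/8$. The $\chi^2$ divergence of the mixture over $r\ge1$ is consequently at most
$$k^{-1}\exp(nwP^{-d}/8)\le k^{-1}n^{c/16}\le1$$
for small $c$ and large $n$. The total variation distance is thus at most $1/2$, and Lemma A.5 gives prior expected regret $\gtrsim na$.

It remains to check that the prior concentrates on the model. Suppose each nonzero label is used by at most $2wP^d$ cubes. For fixed $y$, at most one label perturbs the section. The perturbation is bounded by $a$, is $2aP$-Lipschitz, and is supported on a set of measure at most $2w$. As in Steps 1 and 2, all sections then lie in $\mathcal H_{\gamma,p}$.

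By Chernoff's inequality, this condition on the labels fails with probability at most $k\exp(-wP^d/3)$. That probability tends to zero because $\gamma'<d$. Since the regret never exceeds $na$, the exceptional labels contribute $o(na)$. Hence
$$\mathcal R_n(\mathcal H_{\gamma,p})\gtrsim na\asymp n(\log n/n)^{\gamma'/(\gamma'+d)},$$
and $\gamma'/(\gamma'+d)=e_{\gamma,p}$ when $\gamma p<d$. ∎
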